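\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand\R{\mathbb{R}}
\newcommand\id{\mathrm{id}}
\newcommand\eps{\varepsilon}
\newcommand\HH{\mathcal{H}}
\newcommand\LL{\mathcal{L}}
\newcommand\WW{\mathcal{W}}
\newcommand\RR{\mathcal{R}}
\newcommand\PSPACE{\operatorname{PSPACE}}

\title{Open sets of universal dynamical systems.\\ Undecidability and space complexity without exact dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reachability is decidable for robust dynamical systems over a compact domain, and the classical undecidable examples rely on exactly tuned dynamics. This suggests that a small change of the equations always restores robustness.

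We prove that it does not. For some large absolute constants $d$ and $r$, there is a non-empty $C^r$-open set of maps of a $d$-dimensional cube in which no map is robust and every computable map has undecidable reachability. With slightly larger constants, the same holds for diffeomorphisms of a sphere and for ordinary differential equations over a cube. The perturbations need not preserve any structure. In particular, there are such polynomial maps and polynomial differential equations with every coefficient free to vary in an interval.

For maps that receive their input on request, every Turing machine is simulated by a whole open set of maps. A computation in space $s$ takes $2^{O(s)}$ steps and tolerates noise $2^{-O(s)}$ on the state. This characterizes $\PSPACE$ by polynomial maps over a cube whose coefficients are known only to a fixed precision.
\end{abstract}

\section{Introduction}

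Piecewise affine maps, smooth maps and polynomial ordinary differential equations (ODEs) over a compact domain can simulate Turing machines \cite{KCG94,Moo91,CMP22}. These constructions store the tape in the digits of the state, and they need the dynamics to be exact. This article shows that exact dynamics are not necessary.

\paragraph*{Motivation related to verification}
A folklore conjecture attributes undecidability to a lack of robustness that real systems would not exhibit \cite{Fra99,AB01}. Blanc and Bournez \cite{BB23}, extending Asarin and Bouajjani \cite{AB01}, proved one half of this explanation. For computable Lipschitz systems over a computable compact domain, reachability is decidable when it is unchanged by infinitesimal noise.

The other half would say that non-robust systems are exceptional. The equations of a real system are known only approximately, so one would at least expect every system to have robust ones arbitrarily close to it. We show that this fails in the $C^r$ topology when $r$ and the dimension are large.

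\paragraph*{Motivation related to models of computation}
The same article argues that, over a compact domain, space corresponds to precision; see also \cite{BB24,Bla26,Bou26}. The precision there is that of each step, so it limits both the noise on the state and the error on the equations. We separate the two. The precision of the state grows linearly with the space, while one fixed precision on the equations serves for all inputs.

\paragraph*{Related work and main results}
Over unbounded domains, simulations and non-computability results can survive uniformly bounded perturbations, as shown by Gra\c{c}a, Campagnolo and Buescu \cite{GCB08} and by Gra\c{c}a and Zhong \cite{GZ23}. There, configurations stay a fixed distance apart, which compactness forbids. Moore \cite{Moo98} conjectured informally that finite-dimensional universal systems are neither stable nor generic. Cotler and Rezchikov \cite{CR24} proved that structurally stable diffeomorphisms are not robustly universal in their sense. They conjectured the same for generic ones.

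We obtain the following results, in a dimension and a regularity that are absolute but very large.
\begin{itemize}
\item Every Turing machine is simulated by all the maps of a $C^r$-open set, through one fixed interface that supplies the input on request (Theorem~\ref{th:main}).
\item There are open sets of maps, of diffeomorphisms and of ODEs in which no system is robust and every computable system has undecidable reachability (Theorems~\ref{th:maps} and~\ref{th:flows}).
\item With input on request, $\PSPACE$ is what polynomial maps with imprecise coefficients decide at polynomial precision on the state (Corollary~\ref{co:pspace}).
\end{itemize}

The proof builds a system that simulates itself at a smaller scale. Whatever small perturbation is applied, the simulated copy has much smaller errors than the system running it. A computation that needs more accuracy moves into the next copy.

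Self-simulation as a protection against faults comes from G\'acs \cite{Gac01}; see also \cite{DRS12}. Words in imperfect operations whose unknown errors cancel to first order come from quantum control and compilation \cite{KV09,SCHL16,BG21}. In those works the errors are linear operators, and a perfect external controller applies the word. Here the errors are arbitrary smooth functions, and the controller is part of the perturbed system. We also use Weil's cohomological view of rigidity \cite{Wei64} and the commutator identities of Ben-Or and Cleve \cite{BC92}.

Section~\ref{se:systems} fixes the models. Section~\ref{se:rigid} shows that an error respecting all relations between our basic maps is a change of coordinates. Section~\ref{se:correct} cancels the other errors, assuming a perfect controller, and Section~\ref{se:control} removes this assumption. Section~\ref{se:self} closes the self-simulation. Sections~\ref{se:discrete} to~\ref{se:complexity} give the consequences.

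\paragraph*{Preliminaries}
We use the sup norm. We write $B(\varrho)$ for the closed ball of radius $\varrho$ about $0$, and $e_i$ for the basis vectors. The pull-back of a vector field $X$ by a local diffeomorphism $\phi$ is $\phi^*X=(D\phi)^{-1}\,X\circ\phi$. Computability is that of computable analysis \cite{Wei00}.

An \emph{$\eta$-perturbed trajectory} of a map $g$ satisfies $\|x_{j+1}-g(x_j)\|<\eta$. For an ODE, it satisfies $\|\dot x-g(x)\|<\eta$. A system is \emph{strongly non-robust} if there are balls $I$ and $Y$ with two properties:
\begin{itemize}
\item the exact trajectories from $I$ stay at a positive distance from $Y$;
\item for every $\eta>0$, some $\eta$-perturbed trajectory from each point of $I$ reaches $Y$.
\end{itemize}
Such a system is not robust in the sense of \cite{AB01,BB23}. The \emph{reachability problem} asks whether the trajectory of a given rational point meets a given closed rational ball.

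Throughout, $n$ is a large power of $2$, and
\[
t=1/n,\qquad \Lambda=n^5,\qquad \rho=n^{-8}.
\]
We write $a\lesssim b$ when $a\le C(\log n)^C\,b$, with $C$ independent of $n$ and of the perturbation. The size $\eps$ of the perturbation is chosen after $n$, so constants in $O(\eps^2)$ may depend on $n$.

\section{Hybrid systems and counter programs}\label{se:systems}

Let $d\ge7$. The \emph{letters} are the following maps on $\R^d$ and their inverses. Each changes only $x_i$, and the indices $i,j,k$ are distinct:
\begin{gather*}
D_i: x_i\mapsto 2x_i,\qquad S_i: x_i\mapsto -x_i,\qquad U_{ij}: x_i\mapsto x_i+x_j,\\
Q_{ijk}: x_i\mapsto x_i+x_jx_k,\qquad H_i: x_i\mapsto \frac{x_i}{1+x_i},\qquad T_i: x_i\mapsto x_i+t .
\end{gather*}
The linear letters generate all signed permutations and the doubling $\Delta=2\,\id$. Words are executed from left to right. We write $[w]$ for the value of $w$, and $\bar w$ for the reversed word of inverses. The shear $x_i\mapsto x_i+ax_j$ is denoted by $U_{ij}(a)$.

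\begin{lemma}[Weak shears]\label{le:shear}
For $l\ge1$, the map $U_{ij}(\pm2^{-l})$ is the value of a word of $O(l^2)$ linear letters. The values of its prefixes and their inverses have norm $O(l^3)$.
\end{lemma}
\begin{proof}
For $l=1$, conjugate $U_{ij}$ by $D_j$. In general, $U_{ij}(ab)$ is the commutator of $U_{ik}(a)$ and $U_{kj}(b)$, and we split $l$ into halves. A prefix is then a product of at most $3\log_2 l+O(1)$ matrices which, like their inverses, have norm at most $2$.
\end{proof}

\begin{definition}[Hybrid system]
A \emph{hybrid system} has finitely many modes and a state $x\in\R^d$. A transition $\iota$ has a map $f_\iota$ and a domain $\Omega_\iota$. There are four kinds of modes.
\begin{itemize}
\item A \emph{plain} mode has one transition. Its map is a letter, or adds $\pm1/2$ to a coordinate.
\item A \emph{test} mode has two identity transitions, selected by the sign of a coordinate $x_i$.
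\item A \emph{query} mode has a parity, $0$ or $1$, and two identity transitions, selected by the input.
\item The \emph{final} modes, accept and reject, have no transition.
\end{itemize}
The domain $\Omega_\iota$ is $B(2n)$, with the further conditions $|x_j|,|x_k|\le1/2$ for $Q_{ijk}^{\pm1}$, $|x_i|\le1/2$ for $H_i^{\pm1}$, and $\pm x_i\ge1/10$ for the two outcomes of a test. The coordinates in these further conditions are \emph{active}, and the others are \emph{passive}.

An \emph{$\eps$-perturbation} replaces each $f_\iota$ by $f_\iota\circ(\id+E_\iota)$, where $E_\iota$ is $C^r$ and
\begin{equation}\label{eq:norm}
\|\partial^\mu E_\iota\|\le \eps\,\Lambda^{-|\mu'|}\quad\text{on }\Omega_\iota,\qquad |\mu|\le r .
\end{equation}
Here $\mu'$ is the passive part of the multi-index $\mu$. For fixed $n$, this is a ball for a norm equivalent to the $C^r$ norm.
\end{definition}

\begin{lemma}[First-order errors]\label{le:first}
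Let $g_1,\dots,g_L$ be fixed smooth local diffeomorphisms, composable near a compact box. Put $\phi_j=g_{j-1}\circ\dots\circ g_1$. If the $E_j$ are $O(\eps)$ in $C^r$, the composition of the maps $g_j\circ(\id+E_j)$ is $\phi_{L+1}\circ(\id+E)$, where
\[
\Big\|E-\sum_j\phi_j^*E_j\Big\|_{C^0}=O(\eps^2),\qquad
\|E\|_{C^r}\le\sum_j\|\phi_j^*E_j\|_{C^r}+O(\eps^2).
\]
The norms in the last sum are taken on a slightly larger box. The same holds for the weighted norm of \eqref{eq:norm}.
\end{lemma}
\begin{proof}
We have $\id+E=h_L\circ\dots\circ h_1$, with $h_j=\phi_j^{-1}\circ(\id+E_j)\circ\phi_j$. By Taylor's formula for the smooth map $\phi_j^{-1}$, we get $h_j=\id+\phi_j^*E_j+O(\eps^2)$ in $C^r$. Next, $(\id+X)\circ(\id+Y)=\id+Y+X\circ(\id+Y)$. If $X$ and $Y$ are $O(\eps)$, the last term is $X+O(\eps^2)$ in $C^0$, and its $C^r$ norm is at most $(1+O(\eps))\|X\|_{C^r}$.
\end{proof}

We design hybrid systems through a more convenient language.

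\begin{definition}[Program]
A \emph{program} is a finite flowchart acting on a data vector $v\in\R^d$ and a tuple $z$ of integer counters. The counters are grouped in \emph{banks} and are bounded by $n$ in absolute value. There are final vertices, and each edge carries an \emph{operation}.
\begin{itemize}
\item An \emph{invertible} operation applies a letter to $v$, or adds $\pm1$ to a counter.
\item An \emph{event} changes nothing, and is one outcome of a branching. The branching may test whether a counter is positive, or make a query of either parity. It may also be a \emph{read}, which is executed only for $v$ near $te_1$ or $-te_1$ and tells which.
\end{itemize}
The \emph{chart} $\chi_\iota$ of an edge is $v'\mapsto t(v'\pm e_1)$ for a read, and the identity otherwise.
\end{definition}

An \emph{error family} assigns a vector field $E_\iota(z)$, in the variable $v$, to each edge $\iota$ and each counter value $z$ at which it can be taken. We put
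\[
\|E\|_{k,\varrho}=\sup_{\iota,z}\|\chi_\iota^*E_\iota(z)\|_{C^k(B(\varrho))}.
\]
The \emph{error} of a run $w$ is $e(w)=\sum_j\phi_j^*E_{\iota_j}(z_j)$, as in Lemma~\ref{le:first}. The family is \emph{uniform} if $E_\iota(z)$ depends only on $z$ and on the operation carried by $\iota$.

A \emph{gauge} $\xi$ assigns a vector field to each vertex and counter value. Its \emph{coboundary} on an edge with data map $g$ is $\delta\xi=g^*\xi_{\rm end}-\xi_{\rm start}$. Coboundaries telescope along runs. To first order, they disappear under the changes of coordinates $\id+\xi$.

A \emph{relator} is a word that restores $v$ and $z$ when there are no errors. Suppose the family is uniform, $w$ is a relator, and $u=g_1\cdots g_L$ and $u'$ are invertible words with the same effect. Then
\begin{equation}\label{eq:rules}
\begin{gathered}
e(uw\bar u)=[u]^*e(w)+e(u\bar u),\qquad e(u\bar u)=\sum_j\phi_j^*e(g_j\bar g_j),\\
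e(u)-e(u')=e(u\bar u')-e(u'\bar u').
\end{gathered}
\end{equation}

Finally, consider a run that starts in a chart $\chi$. For each prefix value $\phi$, consider the maps $\phi\circ\chi$ and $\chi_\iota^{-1}\circ\phi\circ\chi$, where $\iota$ is the next edge. The run is \emph{$(\varrho,\varrho')$-tame} if:
\begin{itemize}
\item its length is $\lesssim1$;
\item these maps send $B(\varrho)$ into the interior of $B(\varrho')$;
\item pull-back by these maps has norm $\lesssim n^3$ on $C^j$, for every fixed $j$.
\end{itemize}

\section{Rigidity of the letters}\label{se:rigid}

Let $\Gamma$ be the group of germs at $0$ generated by the letters other than the $T_i^{\pm1}$. It acts by pull-back on the space $J^q$ of $q$-jets at $0$ of vector fields, constant terms included. Put $\RR=\sum_i x_i\partial_i$.

\begin{lemma}[Rigidity]\label{le:rigid}
Let $q\ge3$, and assign a jet $E_g\in J^q$ to each letter $g\in\Gamma$. There are a linear map $E\mapsto\xi\in J^q$, a finite set of relators and a constant $C$, all independent of $E$, such that
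\[
\|E_g-(g^*\xi-\xi)\|\le C\max_w\|e(w)\|\quad\text{in }J^q .
\]
Moreover, the only $\Gamma$-invariant element of $J^q$ is $0$.
\end{lemma}
\begin{proof}
The map $\Delta^*$ multiplies homogeneous fields of degree $j$ by $2^{j-1}$. An invariant jet is therefore linear, hence a multiple of $\RR$. It is zero because $H_1^*\RR=\RR+x_1^2\partial_1$.

By finite dimensionality, it remains to show that $E$ is a coboundary when all relators have error zero. In that case $e$ defines a cocycle $c$ on $\Gamma$, with $c(h\circ g)=c(g)+g^*c(h)$. For commuting $g$ and $h$,
\begin{equation}\label{eq:comm}
(g^*-1)c(h)=(h^*-1)c(g).
\end{equation}

\emph{Linear letters.} Subtract a coboundary so that $c(\Delta)$ is a linear field. By \eqref{eq:comm}, $c(g)$ is then linear for every linear $g$, and we view it as a matrix. By averaging, subtract a linear coboundary so that $c$ vanishes on the finite group of signed permutations. Then $c$ is equivariant under this group.

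The sign changes that commute with $U_{ij}$ show that $X=c(U_{ij})$ has off-diagonal entries only at $(i,j)$ and $(j,i)$. Apply \eqref{eq:comm} to $U_{ij}$ and $U_{ik}$. One side is supported on column $k$, with entries $X_{ii}-X_{kk}$ and $X_{ji}$. The other is supported on column $j$, so both vanish. With $U_{kj}$ and rows, we get $X_{jj}=X_{kk}$.

Thus $c(U_{ij})=b\,x_j\partial_i+b'\RR$, with $b$ and $b'$ independent of $i,j$. The relation $[U_{ij},U_{jk}]=U_{ik}$ gives $2b=b$ and $b'=0$. The matrix $c(D_i)$ is diagonal. It commutes with every $U_{ij}$, because $D_iU_{ij}=U_{ij}^2D_i$. Hence $c(D_i)=\gamma\RR$.

Now \eqref{eq:comm} for $H_1$ and $D_2$ reads $\gamma x_1^2\partial_1=(D_2^*-1)c(H_1)$. The right side has no term $x_1^2\partial_1$, so $\gamma=0$. Thus $c$ vanishes on the linear letters.

\emph{Nonlinear letters.} For $g=H_1$ or $g=Q_{123}$, we have $g^2=\Delta^{-1}g\Delta$, so $c(g)+g^*c(g)=\Delta^*c(g)$. The lowest degree $j$ present in $c(g)$ satisfies $2=2^{j-1}$. Hence $c(g)$ has no term of degree below $2$, and it vanishes if its quadratic part does. By invariance under the diagonal maps and permutations that commute with $g$, the quadratic parts of $c(H_1)$ and $c(Q_{123})$ have the forms
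\[
a\,x_1^2\partial_1+b\,x_1\sum_{i\ne1}x_i\partial_i\qquad\text{and}\qquad a'x_2x_3\partial_1 .
\]
In degree $3$, equation \eqref{eq:comm} for $H_1$ and $H_2$ gives $b\,x_1x_2^2\partial_2=b\,x_2x_1^2\partial_1$, so $b=0$. Subtracting the coboundary of $a\RR$ makes every $c(H_i)$ zero.

Finally, let $P=H_2^{-1}U_{32}H_2$, which adds $x_2/(1+x_2)$ to $x_3$. Let $R$ add
\[
\frac{x_2^2}{1+x_2}=x_2-\frac{x_2}{1+x_2}
\]
to $x_1$. Both are products of linear letters and $H_2^{\pm1}$, so $c(P)=c(R)=0$. The identity $Q_{123}P=PQ_{123}R$ gives $P^*c(Q_{123})=R^*c(Q_{123})$. In degree $2$ this says $a'x_2^2\partial_1=0$. Hence $c=0$.
\end{proof}

\begin{lemma}[Constant fields generate]\label{le:span}
For each $i$, the jets $G^*\partial_i$ with $G\in\Gamma$ span $J^q$.
\end{lemma}
\begin{proof}
The span is invariant under $\Gamma$, hence under $GL_d(\R)$ by Zariski density. In particular, it contains the homogeneous parts of its elements. From $H_1^*\partial_1=(1+x_1)^2\partial_1$ we obtain $x_1\partial_1$, hence all linear fields. From $H_1^*(x_1\partial_2)$ we obtain every $x_1^j\partial_2$. From $H_2^*(x_1^{j-1}\partial_2)$ we obtain $x_1^{j-1}x_2\partial_2$.

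The homogeneous fields of degree $j\ge1$ are the sum of two irreducible representations, one of which consists of the divergence-free fields. We have found a non-zero field inside that summand and a field outside it.
\end{proof}

\section{Correcting one operation}\label{se:correct}

The next result reaches accuracy $n^{-N}$ for any $N$, while the loss in the definition of tameness stays $n^3$. The word measures errors on a grid by shrinking the data towards each grid point. Nonlinear letters then turn these measurements into the required correction.

\begin{proposition}[Uniform errors can be cancelled]\label{pr:correct}
Let $0<\alpha\le1/2$, and let $N\ge1$ be an integer. There are $\beta\in(0,\alpha)$ and $k$, depending only on $\alpha$ and $N$, such that for large $n$ each operation $o$ has a word $W_o$ with the following properties.
\begin{enumerate}
\item $W_o$ has the same effect as $o$, and is $(n^{-\alpha},n^{-\beta})$-tame from the chart $\chi_o$. If $o$ is an event, $W_o$ begins with $o$. Its only events are copies of $o$, with the same outcome.
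\item For every uniform family $E$, there is a gauge $\xi(z)$ such that, for all $o$ and $z$,
\[
\|\chi_o^*(e(W_o)-\delta\xi)\|\lesssim n^{-N}\|E\|_{k,n^{-\beta}}\quad\text{on }B(n^{-\alpha}).
\]
The fields $\xi(z)$ are polynomials of bounded degree, with coefficients $\lesssim\|E\|_{k,n^{-\beta}}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take an integer $q\ge(N+3)/\alpha$, and put
\[
\bar q=q+N,\qquad k=\bar q(N+2),\qquad \beta=1/(2\bar q).
\]
Let $\lambda$ be a power of $2$ within a factor $2$ of $n^{-1/\bar q}$. The \emph{grid} is $\lambda\{0,\dots,k-1\}^d$. Write $\|E\|$ for $\|E\|_{k,n^{-\beta}}$. Let $\xi(z)$ be the polynomial that Lemma~\ref{le:rigid}, at order $\bar q$, associates with the errors of the letters at $z$.

Fix $o$ and $z$. We use a list $\WW$ of boundedly many relators. It contains all words $g\bar g$, the relators of Lemma~\ref{le:rigid}, and those that \eqref{eq:rules} requires for the identities in Claim~1 below. If $o$ is an event, it also contains $w_o=u_o\,o\,\bar u_o$, where $[u_o]=\chi_o$. The word $u_o$ is empty, except for a read, where it contracts by $t$ and applies $T_1^{\pm1}$.

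Let $\operatorname{obs}(E)$ be the vector of the values $e(w)(a)$, for $w\in\WW$ and $a$ in the grid. Put
\[
\omega=n\,\|\operatorname{obs}(E)\|+n^{-N}\|E\|.
\]
On balls of radius $\lesssim\lambda$, each $e(w)$ has $C^k$ norm $\lesssim n\|E\|$. Taylor's formula and Lagrange interpolation on the grid give, on such balls,
\begin{equation}\label{eq:obs}
\|D^je(w)\|\lesssim\lambda^{-\bar q}\big(\|\operatorname{obs}(E)\|+n\lambda^k\|E\|\big)\lesssim\omega\qquad(j\le\bar q).
\end{equation}
Put $X_o=E_o-\delta\xi$ if $o$ is invertible, and $X_o=e(w_o)$ if $o$ is an event.

\medskip\noindent\emph{Claim 1: the $q$-jet of $X_o$ is $\lesssim\omega$.}

For events, this is \eqref{eq:obs}. For letters of $\Gamma$, Lemma~\ref{le:rigid} gives the bound even for the $\bar q$-jet.

Suppose $o$ changes a counter. The relators $o\bar o$ and $o\,w\,\bar o$, with $w$ from Lemma~\ref{le:rigid}, give the same bound for the letters of $\Gamma$ at the new counter value. Since $o$ commutes with each such letter $g$, the jet of $g^*X_o-X_o$ is $\lesssim\omega$. No non-zero jet is invariant, so the claim follows.

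Suppose $o=T$ is a translation letter, and let $X_j$ be the part of degree $j$ of $X=X_o$. We use $\Delta\circ T=T\circ T\circ\Delta$. On the left, $T$ contributes the error $X$. On the right, it contributes $\Delta^*(X+T^*X)$. Comparing terms of degree $j\le\bar q$, we get
\[
\|(1-2^j)X_j\|\lesssim\omega+\sum_{j<l\le\bar q}t^{l-j}\|X_l\|+t^{\bar q+1-j}\|E\| .
\]
By downward induction, $\|X_j\|\lesssim\omega+t^{\bar q+1-j}\|E\|$ for $j\ge1$. This is $\lesssim\omega$ when $j\le q$.

For the constant term $X_0=(b_1,\dots,b_d)$, we use $Q_{ijl}\circ T=U\circ T\circ Q_{ijl}$. Here $U$ is the identity or a shear with coefficient $\pm t$, written as in Lemma~\ref{le:shear}. It follows that the linear part of $Q_{ijl}^*X_0$ is $\lesssim\omega$. This linear part is $-(b_jx_l+b_lx_j)\partial_i$, so every $b_j$ is $\lesssim\omega$. This proves Claim~1.

\medskip
We now build a relator $V$ whose error can be adjusted. For a grid point $a$ and $0\le\nu\le q$, let $A_{a,\nu}$ be the following word. It contracts by $n^{-2}2^{-\nu}t/\lambda$, translates by $ta/\lambda$, and expands by $\lambda/t$. Its value is
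\[
x\mapsto a+n^{-2}2^{-\nu}x .
\]
Contractions and expansions are powers of $\Delta$. So the linear part of each prefix is diagonal, has norm at most $1$ and condition number at most $2$, and has an inverse of norm $\lesssim n^3$.

Choose integers $m_0,\dots,m_q$ such that $\sum_\nu m_\nu2^{\nu(1-j)}$ is zero for $1\le j\le q$ and equals some $K_0\ge1$ for $j=0$. This is a Vandermonde system. Let $m_*=\max_\nu|m_\nu|$. For each $i$, choose $i'\neq i$ and finitely many words $G$ whose jets $[G]^*\partial_{i'}$ form a basis of $J^q$, by Lemma~\ref{le:span}.

A \emph{slot} is a tuple $(w,a,i,G,l)$, with $w\in\WW$ and $1\le l\le(N+3)\log_2n$. Give each slot a digit $\theta\in\{-1,0,1\}$. Let $\Sigma$ be a word of value $-\id$. The word $V$ is the concatenation of the blocks
\[
G\,U\ \big(A_{a,\nu}\,w^{m_*\pm\theta m_\nu}\,\bar A_{a,\nu}\big)\ \big(\Sigma\,A_{a,\nu}\,w^{m_*}\,\bar A_{a,\nu}\,\bar\Sigma\big)\ \bar U\,\bar G
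\]
over all slots, all $\nu$ and both signs. For the sign $+$, the word $U$ is empty. For the sign $-$, it is the word of Lemma~\ref{le:shear} for $U_{i'i}(2^{-l})$. Let $V_0$ be the word obtained when all digits are zero.

\medskip\noindent\emph{Claim 2: the $q$-jet of $e(V_0)$ is $\lesssim\omega$.}

By \eqref{eq:rules}, the first bracket of a block has an error
\[
Y(x)=\sum_jL_j^{-1}e(w_j)(a_j+L_jx).
\]
Here $w_j\in\WW$, and the maps $x\mapsto a_j+L_jx$ are prefixes of $A_{a,\nu}$. By \eqref{eq:obs} and the bounds on $L_j$, the derivatives of $Y$ of orders $1$ to $q$ are $\lesssim\omega$. The second bracket has error $-Y(-x)+e(\Sigma\bar\Sigma)$, which cancels the constant term of $Y$. The remaining terms, and the pull-backs by $[U]$ and $[G]$, are controlled by \eqref{eq:obs} and Lemma~\ref{le:shear}.

\medskip\noindent\emph{Claim 3: in $J^q$,}
\[
e(V)=e(V_0)+K_0n^2\sum_{\text{slots}}\theta\,2^{-l}\;e(w)_i(a)\;[G]^*\partial_{i'} .
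\]

By the choice of the $m_\nu$, the $q$-jet of $\sum_\nu m_\nu[A_{a,\nu}]^*e(w)$ is the constant field $b=K_0n^2e(w)(a)$. Moreover $b-U_{i'i}(2^{-l})^*b=2^{-l}b_i\partial_{i'}$. As $[U]$ and $[G]$ fix the origin, only $q$-jets matter, and Claim~3 follows.

\medskip
Each coefficient of the $q$-jet of $X_o+e(V_0)$ is a linear form in $E$. By Claims~1 and~2, it is $\lesssim n\|\operatorname{obs}(E)\|+n^{-N}\|E\|$. Apply the Hahn--Banach theorem to the subspace of pairs $(\operatorname{obs}(E),E)$. It splits this form into a form in $\operatorname{obs}(E)$ of norm $\lesssim n$ and a form in $E$ of norm $\lesssim n^{-N}$.

By Claim~3, the digits can give each term $e(w)_i(a)[G]^*\partial_{i'}$ any coefficient of size at most $n^2$, up to $K_0n^{-N-1}$. We choose them to cancel the forms in $\operatorname{obs}(E)$. This choice depends neither on $E$ nor on $z$. Since $\|\operatorname{obs}(E)\|\lesssim n\|E\|$, the $q$-jet of $X_o+e(V)$ is now $\lesssim n^{-N}\|E\|$.

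Put $W_o=V\,o$ if $o$ is invertible, and $W_o=o\,\bar u_o\,V\,u_o$ if $o$ is an event. In both cases,
\[
\chi_o^*(e(W_o)-\delta\xi)=X_o+e(V).
\]
All points visited are $\lesssim\lambda$, also in the charts of the reads. Each prefix value is a product of boundedly many letters and affine maps of norm $\lesssim1$. Its total contraction factor is at least $n^{-3}$, up to logarithmic factors. Hence $W_o$ is tame. The Taylor remainder on $B(n^{-\alpha})$ is therefore $\lesssim n^{3-\alpha(q+1)}\|E\|\le n^{-N}\|E\|$.
\end{proof}

\section{Correcting the controller}\label{se:control}

Actual errors are not uniform. Two edges that carry the same operation have unrelated errors. We first deal with this by adding a bank of counters, under the assumption that the errors do not depend on that bank.

\begin{proposition}[One layer]\label{pr:layer}
Let $\alpha,N,\beta,k$ be as in Proposition~\ref{pr:correct}. A program $\Pi$ of size $\lesssim1$ can be compiled into a program $\Pi^+$ of size $\lesssim1$, with a new bank of five counters whose values are $\lesssim1$. The compilation takes logarithmic space, given the words $W_o$.

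Each vertex of $\Pi$ is represented by a vertex of $\Pi^+$ and a value of the new bank. Each edge is executed by a fixed $(n^{-\alpha},n^{-\beta})$-tame run. Let $\LL E$ be the error family that an error family $E$ of $\Pi^+$ induces on $\Pi$. If $E$ does not depend on the new bank, there is a gauge $\xi$ with
\[
\|\LL E-\delta\xi\|_{0,n^{-\alpha}}\lesssim n^{1-N}\|E\|_{k,n^{-\beta}},\qquad
\|\xi\|_{C^j}\lesssim n\|E\|_{j,n^{-\beta}}\quad(j\ge k).
\]
\end{proposition}
\begin{proof}
Replace each edge of $\Pi$ by its word $W_o$. Branchings are preserved, because the word of an event begins with that event. Number the vertices of the resulting flowchart by $0\le j<h$. We turn it into a table whose rows have distinct addresses.
\begin{itemize}
\item A vertex with an invertible operation $o$ becomes five successive rows $o,\bar o,o,\bar o,o$. Their addresses are $j$, $5h+j$, $h+j$, $7h-j$ and $4h-2j$.
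\item A branching vertex becomes a row at address $j$, followed by two idle rows. These have addresses $h+j$ and $4h-2j$ for the first outcome, and $8h+j$ and $11h-2j$ for the second.
\item A final vertex becomes a row at address $j$.
\end{itemize}
Then double all addresses.

The new counters are $\mathsf a,\mathsf b,\mathsf o,\mathsf f,\mathsf g$. The program $\Pi^+$ has one vertex for each kind of row. After executing the row at address $x$, it sets $\mathsf a$ to $y=x$ or $y=x+1$, according to the outcome. A common lookup then finds the next address $x'(y)$ and its operation code $o'(y)$.

The lookup runs through all indices $i$, in order, up to a bound larger than every $y$. For each $i$, it makes the following calls:
\begin{itemize}
\item once, a subroutine that sets $\mathsf f$ to $1$ if $\mathsf a=0$ and to $0$ otherwise, and then decrements $\mathsf a$;
\item $x'(i)$ times, a subroutine that increments $\mathsf b$ if $\mathsf f=1$;
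\item $o'(i)$ times, a subroutine that increments $\mathsf o$ if $\mathsf f=1$.
\end{itemize}
Unused entries count as zero. The calls are hard-wired, each subroutine exists in one copy, and $\mathsf g$ holds the return address. At the end, loops clear $\mathsf a$ and move $\mathsf b$ to $\mathsf a$. A chain of tests then counts $\mathsf o$ down to zero and jumps to the next operation. This gives the assertions on size, space and tameness.

The edges that call and return are used equally often in every lookup. The number of uses of a subroutine edge or a loop edge is affine in $(y,x',o')$. The last chain depends only on $o'$. None of these edges changes $v$ or the old counters.

Suppose that $E$ does not depend on the new bank. The error of a lookup is then $yF_1(z)+x'F_2(z)+F_3(o',z)$, for some fields $F_1,F_2,F_3$. Charge the first term to the preceding row, and the other two to the following row.

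For an invertible vertex, the addresses of rows $1,3,5$ have a sum independent of $j$, and so do those of rows $2,4$. For an event, the three addresses have a sum independent of $j$. So the total charge of an edge, including the errors of the operations themselves, depends only on its operation and on $z$.

These charges form a uniform family. Its norms are $\lesssim n$ times those of $E$, where the factor $n$ comes from the chart of a read. The charges differ from the true errors by a coboundary. Its gauge at a vertex is the charge $x'F_2+F_3$ that precedes the first row. Proposition~\ref{pr:correct} concludes the proof.
\end{proof}

The errors do depend on the new bank. However, they vary slowly in passive coordinates. Up to a negligible remainder, they are thus sums of terms that each depend on few banks. With enough layers, every term misses some bank, and that layer cancels it. This is reminiscent of the protection of circuits against an observer of few wires \cite{ISW03}.

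We now fix the constants. Section~\ref{se:self} provides two absolute integers $b_0$ and $c_0$. Put
\[
p=c_0+12,\qquad m=p+3,\qquad d=b_0+5m+7,\qquad N=4p .
\]
Let $\alpha_0=1/2$. For $1\le i\le m$, let $\alpha_i$ and $k_i$ be the numbers $\beta$ and $k$ attached to $(\alpha_{i-1},N)$. Put $r=\max(10p,\,p+k_1,\dots,p+k_m)$.

Let $\Pi_0$ be a program of size $\lesssim1$ with one bank of $b_0$ counters. Let $\Pi_i=\Pi_{i-1}^+$, compiled with $\alpha_{i-1}$, and call its new bank the bank $i$. We realize $\Pi_m$ as a hybrid system with state $x=z+v$. Each counter has its own coordinate. Coordinate $1$ and six \emph{parking} coordinates have no counter.
\begin{itemize}
\item A counter is changed by two half-unit translations. It is tested by subtracting $1/2$, testing the sign, and adding $1/2$.
\item To apply a letter, loops first move the counters on its coordinates to parking coordinates that the letter does not involve. The letter is applied, and the counters are moved back.
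\item A read multiplies $x_1$ by $n$ through doublings, tests its sign, and divides it by $n$.
\item Queries and final vertices become modes of the same kind.
\end{itemize}
For data of radius at most $n^{-\alpha_m}$ in the chart, each transition is taken in the interior of its domain.

\begin{theorem}[All errors can be cancelled]\label{th:layers}
Let $n$ be large, and consider an $\eps$-perturbation of this hybrid system, with $\eps$ small depending on $n$. There is a polynomial gauge $\xi=O(\eps)$ on $\Pi_0$ with the following property. Write the state as $x=z+(\id+\xi)(v)$, where $z$ comprises all banks. Then each edge of $\Pi_0$, seen in its chart, acts as $g\circ(\id+e)$, where $g$ is its exact map and
\[
n^{-j/2}\,\|D^je\|\lesssim n^{10-p}\,\eps\quad\text{on }B(n^{-1/2}/2),\qquad 0\le j\le r .
\]
\end{theorem}
\begin{proof}
Let $E$ be the first-order error family induced on $\Pi_m$. An edge of $\Pi_m$ uses $\lesssim n$ transitions and involves the coordinates of at most three banks. The coordinates of the other banks are passive and unchanged throughout. Expand $E_\iota(z)$ in the counters of these other banks, to order $p-1$ at $0$.

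By \eqref{eq:norm}, the remainder is $\lesssim n(n/\Lambda)^p\eps=n^{1-4p}\eps$. Each Taylor term has $C^{r-p}$ norm $\lesssim n\eps$. These bounds also hold for a read, which has $\lesssim1$ transitions and loses a factor $n$ through its chart.

A Taylor term depends on at most $3+(p-1)<m$ banks. Hence
\[
E=E^{\rm rem}+\sum_{i=1}^mE^{(i)},\qquad\text{with $E^{(i)}$ independent of bank $i$.}
\]
Let $\LL_i$ be the map $\LL$ of layer $i$. By tameness, it has norm $\lesssim n^3$ in each $C^j$. It sends coboundaries to coboundaries. Because its runs are fixed, it preserves independence of any bank of smaller index.

So Proposition~\ref{pr:layer} applies, at layer $i$, to $\LL_{i+1}\cdots\LL_mE^{(i)}$. The image of $E^{(i)}$ on $\Pi_0$ is thus a coboundary plus a term whose $C^0$ norm is
\[
\lesssim n\cdot n^{3(m-1)}\cdot n^{1-N}\eps=n^{8-p}\eps .
\]
The image of $E^{\rm rem}$ is $\lesssim n^{1-4p+3m}\eps=n^{10-p}\eps$.

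The sum of the gauges has $C^{r-p}$ norm $\lesssim n^{3p+10}\eps$. Let $\xi$ be its Taylor polynomial of degree $r-p-1$. On $B(n^{-1/2})$, in the charts, this truncation changes the coboundary by $\lesssim n^{3p+11-(r-p)/2}\eps\le n^{10-p}\eps$.

The first estimate of Lemma~\ref{le:first} now gives $\|e\|_{C^0}\lesssim n^{10-p}\eps$. The second estimate uses no cancellation, and gives $\|e\|_{C^r}\lesssim n^{3p+11}\eps$. On a ball of radius $\varrho=n^{-1/2}/2$, the standard interpolation inequality is
\[
\varrho^j\|D^je\|_{C^0}\le C\big(\|e\|_{C^0}+\varrho^r\|D^re\|_{C^0}\big).
\]
Since $r\ge10p$, the result follows.
\end{proof}

\section{A system that simulates itself}\label{se:self}

The program $\Pi_0$ will store the state $u$ of a simulated hybrid system as $v=\rho u$. It must carry out every transition, including tests, while keeping the data small in the charts.

Let $\widehat\Omega_\iota\subset\mathbb C^d$ consist of the points within $10^{-3}$ of $\Omega_\iota$ in the active coordinates, and within $\Lambda$ in the passive ones.

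\begin{lemma}[Transitions at small scale]\label{le:routine}
There is an absolute integer $c_0$ with the following property. Each transition $\iota$ has a word of length $\lesssim n$, in letters, reads and queries, with value $v\mapsto\rho f_\iota(v/\rho)$. The words of the two outcomes of a mode agree up to their only event.

For each prefix value $\phi$, consider $u\mapsto\phi(\rho u)$, both as it is and in the chart of the next operation. This map is holomorphic on $\widehat\Omega_\iota$. On this set it is $\lesssim t$, and the inverse of its derivative is $\lesssim n^{c_0}$.
\end{lemma}
\begin{proof}
On $\widehat\Omega_\iota$ we have $\|\rho u\|\le2n^{-3}$. A linear letter or a query is carried out by itself. A translation of $u_i$ by $\tau$ is carried out by the commutator of $T_j$ and $U_{ij}(\rho\tau/t)$, using Lemma~\ref{le:shear}.

For $Q_{ijk}^{\pm1}$, multiply $v_i$ by $\rho$, apply the letter, and divide $v_i$ by $\rho$. For $H_i^{\pm1}$, scale $v_i$ to $tu_i$ and apply the letter $n$ times. This gives $tu_i/(1\pm u_i)$, which we scale back. The bounds are immediate in all these cases.

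For a test, permute the coordinates so that $u_1$ is tested. Write $y=v_1/t$ and $w=v_2/t$. Scale $v_1$ so that $y=u_1/(4n)$, and add $y$ to $w$. Then iterate
\[
(y,w)\mapsto\Big(\frac{\gamma(y)+w}{2},\ y\Big),\qquad \gamma(y)=\frac{3y-y^3}{2}.
\]
This map is the value of a word. Indeed, conjugating $Q_{ijk}$ by a dilation gives $v_i\mapsto v_i+v_jv_k/t$. A commutator with a shear then adds $v_1^2/t$ to $v_3$, and a second commutator adds $\pm v_1^3/t^2$ to $v_2$.

Consider the positive outcome; the other one is symmetric. Initially, $y$ and $w$ have real parts at least $1/(50n)$. They lie in the convex set
\[
Z=\{a+ib:\ 0<a\le1.1,\ |b|\le a/10\}.
\]
We have
\[
\gamma(a+ib)=\tfrac a2(3-a^2+3b^2)+\tfrac{ib}2(3-3a^2+b^2).
\]
It follows that $\gamma(Z)\subseteq Z$, and that $\operatorname{Re}\gamma\ge\frac{11}8\min(a,\frac12)$ on $Z$. So $y$ and $w$ stay in $Z$. Every two iterations, $\min(\operatorname{Re}y,\operatorname{Re}w,\frac12)$ grows by a factor at least $19/16$, until it equals $1/2$. From then on,
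\[
|\gamma(y)-1|=\tfrac12|y-1|^2|y+2|\le0.8\,|y-1| .
\]
Hence $\max(|y-1|,|w-1|)$ shrinks by a factor $0.9$ every two iterations.

After $O(\log n)$ iterations, with an absolute constant, $y$ and $w$ are within $t$ of $1$. Subtract $y$ from $w$, execute a read, and undo all the preceding steps. In the chart of the read, all coordinates are $O(t)$. The inverse derivative of one iteration is bounded by an absolute constant, so the total is an absolute power of $n$.
\end{proof}

A \emph{client} is a fixed hybrid system whose plain modes use only the $D_i^{\pm1}$ and half-unit translations. It has a distinguished mode $q_0$, and an exit called \textsf{up}.

\begin{theorem}[Self-simulation reduces errors]\label{th:self}
Fix a client and $\kappa>0$. For large $n$, the client is part of a hybrid system $\HH$ with the following property. There are a mode $q_*$, vectors $z(q)\in B(n)$ indexed by the modes, and constants $K,\eps_0>0$.

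For every $\eps$-perturbation $\HH'$ of $\HH$ with $\eps\le\eps_0$, there are a $\kappa\eps$-perturbation $\HH''$ of $\HH$ and embeddings $\Phi_q$ of $B(5n)$. Each $\Phi_q$ is within $K\eps$ of $u\mapsto z(q)+\rho u$ in $C^1$, and the following hold.
\begin{enumerate}
\item Let $\iota$ be a transition from $q$ to $q'$, with map $f''_\iota$ in $\HH''$, and let $u\in\Omega_\iota$. Then $\HH'$ goes from $(q_*,\Phi_q(u))$ to $(q_*,\Phi_{q'}(f''_\iota(u)))$. It makes queries only if $\iota$ is one. In that case it makes at least one, and all have the parity and the outcome of $\iota$.
\item If $q$ is final and $u\in B(2n)$, then $\HH'$ goes from $(q_*,\Phi_q(u))$ to the mode $q$, with state in $B(2n)$.
\item If $\|x\|\le1$, then $\HH'$ goes from $(\mathsf{up},x)$ to some $(q_*,\Phi_{q_0}(u))$ with $\|u-x\|\le K\eps$.
\end{enumerate}
Each of these runs follows a sequence of at most $K$ transitions that does not depend on the perturbation. It stays at distance at least $1/K$ inside their domains.
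\end{theorem}
\begin{proof}
We use the standard simulation of Turing machines by counter machines \cite{FMR68}. A fixed program with a fixed number of counters, given a subroutine that reads a string $\sigma$, can run a universal machine. A computation in logarithmic space then takes polynomial time and polynomial counter values.

Let $\sigma$ list the code of a Turing machine $A$, the number $\log_2n$ in unary, and the words $W_o$ of all layers. Define $\Pi_0(\sigma)$ as follows. The string $\sigma$ is hard-wired and is read through a chain of tests. At the vertex \textsf{fetch}, one counter holds the number of a mode $q$, and the others are zero.

From there, the program runs $A$ on $\sigma$ to obtain, one operation at a time, the word of Lemma~\ref{le:routine} for the mode $q$, and it executes this word. The $n$-fold repetition of $H_i^{\pm1}$ is done by a loop. The program then updates $q$, clears its work counters, and returns to \textsf{fetch}. If $q$ is final, it halts accordingly. All this needs an absolute number $b_0$ of counters.

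Let $\HH(\sigma)$ consist of three parts, with common final modes:
\begin{itemize}
\item the client, with $q_0$ numbered $0$;
\item the hybrid realization of $\Pi_0(\sigma)$ from Section~\ref{se:control}, in which \textsf{fetch} with mode number $q$ is represented by a mode $q_*$ and counters $z(q)$;
\item a chain of plain modes from \textsf{up} to $q_*$, with value $x\mapsto z(q_0)+\rho x$.
\end{itemize}
The map $\sigma\mapsto\HH(\sigma)$ is a composition of a fixed number of logarithmic-space maps. It is defined before $A$ is chosen. We may therefore let $A$ be a logarithmic-space machine that gives the transitions of $\HH(\sigma)$ and their words. Then $|\sigma|\lesssim1$, and $\HH=\HH(\sigma)$ simulates itself exactly. Each transition takes $\lesssim n$ edges of $\Pi_0$.

Now consider $\HH'$, and let $\xi$ be given by Theorem~\ref{th:layers}. Let $\xi_q$ be its value at \textsf{fetch} with mode number $q$, and put
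\[
\Phi_q(u)=z(q)+(\id+\xi_q)(\rho u).
\]
The exact runs stay in the interiors of their domains. By compactness, so do the perturbed ones when $\eps_0$ is small. Item~1 therefore defines $f''_\iota$, and items~2 and~3 follow.

It remains to bound the error of $f''_\iota$. Let $\phi$ be one of the maps of Lemma~\ref{le:routine}, and let $e$ be the error of the edge of $\Pi_0$ executed at that point. We work in the weighted norm of \eqref{eq:norm}. Cauchy's estimates on $\widehat\Omega_\iota$ give $\|\phi\|\lesssim t$ and $\|(D\phi)^{-1}\|\lesssim n^{c_0}$. Since $t\le n^{-1/2}$, the chain rule and Theorem~\ref{th:layers} give
\[
\|\phi^*e\|\lesssim n^{c_0+10-p}\eps .
\]
There are $\lesssim n$ such terms. By Lemma~\ref{le:first}, the error of $f''_\iota$ is $\lesssim n^{c_0+11-p}\eps=\eps/n$, plus $O(\eps^2)$. This is at most $\kappa\eps$ when $n$ is large and then $\eps_0$ is small.
\end{proof}

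\section{Discrete time dynamical systems}\label{se:discrete}

\begin{definition}[Input on request]
An \emph{interface} on a cube $X$ consists of an initial ball, an accepting ball, a rejecting ball, two query regions and a vector $b$. The query regions are finite unions of boxes, and all these data are rational.

A word $w$ is presented as a self-delimiting sequence of $O(|w|+1)$ signs. Outside the query regions, a step is $x\mapsto g(x)$. Inside them, it is $x\mapsto g(x\pm b)$, with the current sign. The next sign becomes current whenever the query region visited differs from the one last visited. A trajectory \emph{accepts} or \emph{rejects} according to the first of the two final balls that it meets.
\end{definition}

\begin{theorem}[Simulation by an open set]\label{th:main}
There are absolute integers $d$ and $r$ with the following property. For every Turing machine $M$, there are a cube $X\subset\R^d$, an interface, a constant $c$, and a non-empty $C^r$-open set $\mathcal U$ of maps from $X$ to its interior, such that every $g\in\mathcal U$ satisfies the following on every input $w$.
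\begin{enumerate}
\item Every trajectory from the initial ball accepts, rejects or does neither, exactly as $M$ does.
\item If $M$ halts on $w$ within space $s\ge|w|+1$, every $2^{-cs}$-perturbed trajectory from the initial ball gives the same answer within $2^{cs}$ steps.
\end{enumerate}
\end{theorem}
\begin{proof}
The client keeps two stacks of signs in two coordinates, as in \cite{KCG94}. It pushes $\pm1$ by $x_i\mapsto(x_i\pm1)/4$. It pops by testing the sign and applying the inverse map. Bottom markers ensure that it never pops an empty stack. A non-empty stack satisfies $1/6\le|x_i|\le1/3$.

The client copies the input, using queries of alternating parity, and then simulates $M$. After $k$ calls to \textsf{up}, it works with $k+1$ tape cells and a step counter of $k+1$ bits. When either is exhausted, it saves its control state on a stack and calls \textsf{up}. It resumes at $q_0$ with one more cell and one more bit.

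So there is a constant $c_1$ such that phase $k$ has at most $2^{c_1(k+1)}$ steps, counting the call, and stack heights at most $c_1(k+1)$. If $M$ halts in space $s$, there are $O(s)$ phases. If $M$ does not halt, there are infinitely many.

Apply Theorem~\ref{th:self} with $\kappa=8^{-c_1}/2$. From an $\eps$-perturbation $\HH_0$, we obtain $\kappa^k\eps$-perturbations $\HH_k$, each simulated by the previous one. Phase $k$ runs in $\HH_k$, and item~3 hands the computation over to $\HH_{k+1}$.

Enlarge $K$ so that noise $\eta$ on the steps of one level appears as noise at most $K\eta$ on the next. This is valid for $\eta$ below a fixed constant, since the runs of Theorem~\ref{th:self} stay inside their domains. With noise $\eta$ on $\HH_0$, a step of phase $k$ therefore adds an error at most $K(\kappa^k\eps+K^k\eta)$ to the state of the client.

The exact steps of the client are diagonal affine maps, and stack heights never become negative. So later steps amplify this error by at most $4^{c_1(k+1)+1}$. If the initial error is at most $\eps$, the total error is at most
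\begin{equation}\label{eq:total}
\eps+4K\sum_k8^{c_1(k+1)}\big(\kappa^k\eps+K^k\eta\big),
\end{equation}
where the sum is over the phases so far.

Take $\eps$ small. For $\eta=0$, the bound \eqref{eq:total} stays below $1/20$ forever. For $\eta\le2^{-cs}$ with $c$ large, it stays below $1/20$ during $O(s)$ phases. Since $1/6-1/20>1/10$, induction on time shows that the client takes each intended transition, from a point of its domain.

By Theorem~\ref{th:self}, each such transition is carried out by at most $K^k$ transitions of $\HH_0$. Final modes propagate down to $\HH_0$. Queries are only repeated with the same parity, which does not advance the input. This proves both assertions for $\HH_0$.

It remains to remove the modes. Represent the mode $q$ by the box $10nq\,e_1+B(2n)$, and put $b=10n\,e_2$. The \emph{piece} of a transition is the copy of its domain in this box, shifted by $\pm b$ for the two outcomes of a query. The pieces are disjoint closed boxes. On each, define $f$ by the corresponding transition. On the two final boxes, let $f$ contract by $1/2$ towards the centre.

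Extend $f$ to a smooth map from a large cube $X$ to its interior. The query regions are the unions of the boxes of the query modes of each parity. Every map $g$ close enough to $f$ in $C^r$ defines an $\eps$-perturbation of $\HH$. These maps form $\mathcal U$.
\end{proof}

The next statement concerns autonomous systems, with no input.

\begin{theorem}[Non-robustness and undecidability on an open set]\label{th:maps}
There is a non-empty $C^r$-open set of maps of a cube of $\R^d$ in which every map is strongly non-robust, and every computable map has an undecidable reachability problem.
\end{theorem}
\begin{proof}
Take $\mathcal U$ for a universal machine $M$, and let $Y$ be the accepting box. Fix $g\in\mathcal U$. On input $w$, consider the state at the moment when the client has finished copying $w$. No query occurs later.

The sequence of pieces visited up to that moment is computable from $w$ and does not depend on $g$. By the estimate leading to \eqref{eq:total}, the state may be moved by $2^{-O(|w|+1)}$ at that moment without changing the rest of the computation. So there is a ball $I_w$ whose trajectories meet $Y$ if $M$ accepts $w$, and stay away from $Y$ otherwise. If $g$ is computable, a rational point of $I_w$ can be computed from $w$. Hence reachability is undecidable.

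Now let $M$ run forever on $w$, and start in $I_w$. Let $\Phi^j$ denote the embeddings of level $j$. During phase $k$, the state of $\HH_0$ passes through points
\[
\Phi^0_{q_*}\circ\dots\circ\Phi^{k-2}_{q_*}\circ\Phi^{k-1}_q(u),
\]
in the mode $q_*$. Each embedding is $2\rho$-Lipschitz. Replacing $q$ by the accepting mode therefore moves this point by $O((2\rho)^{k-1})$, and the new point reaches $Y$. As $k$ is arbitrarily large, arbitrarily small noise leads to $Y$.
\end{proof}

\section{Invertible and continuous time systems}\label{se:flows}

\begin{theorem}[Diffeomorphisms and ODEs]\label{th:flows}
The conclusions of Theorem~\ref{th:maps} hold for a non-empty $C^{r+2}$-open set of diffeomorphisms of the sphere $S^{d+1}$. They also hold for a non-empty $C^{r+2}$-open set of inward-pointing vector fields on a cube of $\R^{d+2}$.
\end{theorem}
\begin{proof}
Let $P_\iota$ range over the final boxes and the non-query pieces of $f$. Let $P'_\iota$ be slightly larger disjoint boxes. Choose distinct numbers $y_\iota\in(-1/2,1/2)$ and a small $\nu>0$. On $P'_\iota\times[-1,1]$, put
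\[
F(x,y)=(f(x),\,y_\iota\pm\nu y),
\]
with the sign that preserves orientation. These embeddings have disjoint images. By the disc theorem \cite{Pal60}, they extend to a diffeomorphism of $\R^{d+1}$ that is isotopic to the identity with compact support. This also gives a diffeomorphism of $S^{d+1}$.

Let $G$ be $C^{r+2}$-close to $F$. We remove the coordinate $y$ by the usual construction of a strong stable foliation \cite{HPS77}. Over the boxes, write
\[
DG=\begin{pmatrix}G_{11}&G_{12}\\ G_{21}&G_{22}\end{pmatrix}.
\]
The block $G_{11}$ is close to the invertible matrix $Df$, and the other blocks are small in $C^{r+1}$. Let $\zeta(x)$ be a cut-off function, equal to $1$ near the $P_\iota$ and supported in the $P'_\iota$. For $S:\R^d\times[-1,1]\to\R^d$, consider the equation
\[
S=\zeta\cdot\big(G_{11}-(S\circ G)G_{21}\big)^{-1}\big((S\circ G)G_{22}-G_{12}\big).
\]
For small $\nu$ and $G$ close to $F$, the right side maps the unit ball of $C^{r+1}$ into an arbitrarily small ball, and it is a contraction in $C^0$. By interpolation, its iterates converge in $C^r$ to a small solution $S$.

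Where $\zeta=1$, the equation says that $DG$ preserves the line field spanned by $(S,1)$. Let $\pi$ be the projection onto $\{y=0\}$ along its integral curves, and put $g(x)=\pi(G(x,0))$. Then $\pi\circ G=g\circ\pi$ on each $\pi^{-1}(P_\iota)$, and $g$ is $C^r$-close to $f$ on $P_\iota$.

Together with the exact query transitions, $g$ defines an $\eps$-perturbation of $\HH$. The proof of Theorem~\ref{th:maps} applies to it and lifts through $\pi$. As target, we take a small ball about the attracting fixed point of $F$ over the accepting box. If $G$ is computable, so is $DG$, because $G$ is $C^2$. Then $S$, $\pi$ and $g$ are computable as well.

For ODEs, suspend the isotopy in a solid torus of $\R^{d+2}$. Extend the resulting field to a cube so that it points inwards on the boundary. Every nearby field has a return map $G$ that is $C^{r+2}$-close to $F$ over the boxes, and $G$ is computable when the field is. A small jump on the section can be produced by small noise during one turn. The conclusions for $G$ therefore carry over to the flow.
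\end{proof}

\begin{corollary}[Polynomial systems with interval coefficients]\label{co:poly}
There are a polynomial ODE over a cube, with rational coefficients, and an $\eps>0$ with the following property. Every polynomial ODE of at most the same degree whose coefficients differ by at most $\eps$ is strongly non-robust. If its coefficients are computable, its reachability problem is undecidable. The same holds for polynomial maps.
\end{corollary}
\begin{proof}
Over a cube, rational polynomials are dense in $C^{r+2}$. In a fixed degree, a small change of the coefficients is small in $C^{r+2}$.
\end{proof}

Some regularity beyond $C^1$ is needed for diffeomorphisms. Bonatti and Crovisier \cite{BC04} proved the following for a $C^1$-generic diffeomorphism of a compact manifold. If $\eta$-perturbed trajectories lead from $x$ to $y$ for every $\eta>0$, then exact trajectories lead from every neighbourhood of $x$ to every neighbourhood of $y$. Such a diffeomorphism is never strongly non-robust.

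\section{Analog complexity with imprecise dynamics}\label{se:complexity}

\begin{corollary}[Polynomial precision on the state $\Leftrightarrow\PSPACE$]\label{co:pspace}
A language $L$ is in $\PSPACE$ if and only if there are a polynomial map of a rational cube with rational coefficients, an interface, an $\eps>0$ and a polynomial $P$ with the following property. For every change of the coefficients by at most $\eps$ and every input $w$, all $2^{-P(|w|)}$-perturbed trajectories from the initial ball accept if $w\in L$, and reject otherwise.
\end{corollary}
\begin{proof}
($\Rightarrow$) Apply Theorem~\ref{th:main} to a polynomial-space machine for $L$. Choose a rational polynomial map in $\mathcal U$, as in Corollary~\ref{co:poly}.

($\Leftarrow$) Iterate the rational map, rounding to $P(|w|)+O(1)$ bits at each step. This computes one of the allowed trajectories in polynomial space, and that trajectory ends with the correct answer.
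\end{proof}

Three limitations remain. The constants $d$ and $r$ are very large, and we do not know their least possible values. The simulation takes time exponential in the space, so it gives no characterization of polynomial time. Finally, in the autonomous statements the point that encodes an input is computed from the perturbed system. We do not provide the efficient encoders and decoders required in \cite{CR24}, so the conjecture stated there is not settled here.

\end{document}
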